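# Horizon-Uniform Nash Bounds for Linear-Quadratic Games with an Unstable Empirical Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the $O(1/N)$ Nash bound for entropy-regularized linear-quadratic games with continuous types can be made uniform in the horizon $T$. Our games are scalar and discounted at rate $\beta$. They have positive mean coupling in the drift, a stationary terminal weight, stable individual closed loops, no mean-state costs, and no state or mean loading in the diffusion.

Suppose first that the noise is additive, that the consistency map satisfies an explicit contraction condition, and that the empirical mean grows at a rate $\lambda>\beta/2$ under the mean field feedback. Consider all profiles that use own state histories and have bounded discounted fourth moments. For large $N$ and $T$, their least Nash error against full-information deviations has exact order
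$$\min\{e^{(2\lambda-\beta)T}/N,\;N^{-\beta/(2\lambda)}\}.$$
The exponent $\beta/(2\lambda)$ can be arbitrarily small. If instead the action enters the diffusion, however weakly, and the fixed points are bounded uniformly in $T$, then an own-history profile has error $O(1/N)$ uniformly in $T$. Each player briefly cancels its own noise and reads the empirical mean from its drift.

## 1. Introduction

A mean field policy reacts to a mean path computed in advance. On a fixed horizon this path differs from the empirical mean by $O(N^{-1/2})$. When the empirical mean enters the drift, the difference can grow exponentially, even if the mean field fixed point is unique and constant. We ask whether any decentralized policy keeps the Nash error small on all horizons, and at what rate.

Decentralized approximate equilibria were constructed by Huang, Malhamé and Caines [4]. Huang and Yang [5] obtain the order $1/N$ for homogeneous linear-quadratic (LQ) games. Liu [9, Theorem 4.1 and Corollary 4.2] proves this order for games with continuous types, in the exploratory formulation of [12], against deviations that use all types and state histories. Liu also shows that the order is exact for the mean field policy in a subclass [9, Proposition 5.1]. The constants in these results depend on the horizon.

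For the discounted social control problem, Wang and Zhang [11, Assumption A4 and Theorem 2.5] characterize when their precomputed laws stabilize the population. Their Hurwitz condition corresponds to $\lambda<\beta/2$ in our notation, and it concerns those particular laws. Redaelli [10] proves uniform-in-time convergence of the full-information LQ Nash system under strong displacement monotonicity. Horizon-independent contraction for regularized games is studied in [13]. For uncontrolled particles, Han-Kwan and Nguyen [3] show that instability can destroy a mean field limit in time of order $\log N$.

We work in a subclass of the games of [9] and let the Hurwitz condition fail. For additive noise we prove a lower bound that covers nonlinear and history-dependent decentralized policies, subject to a fourth-moment restriction. An explicit Markov profile matches it. Within this class, the mean field policy has the optimal order on long horizons up to $(\log N)/(2\lambda)$, and the best horizon-uniform rate is $N^{-\beta/(2\lambda)}$. This rate can be slower than the classical $N^{-1/2}$, although the consistency map is a contraction for every $T$. We then show that the controlled diffusion of [9] removes the obstruction at bounded fixed points.

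Three ingredients have precedents. A single player has little influence on a noisy aggregate [2], and changes of measure make this precise for closed-loop deviations [7]. Relative entropy and exponential moments are combined in the study of propagation of chaos [6]. Using a control to improve an observation is the idea of dual control [1]. The main new step is an entropy estimate that is iterated along the unstable mode and needs no regularity of the policies.

Section 2 describes the game, and Section 3 collects the facts we need about mean field policies. Section 4 treats additive noise and Section 5 treats controlled diffusion. Section 6 gives an example covered by both results. Section 7 lists what remains open.

## 2. Game and Information

**Notation.** We write $\operatorname{av}_j=N^{-1}\sum_{j=1}^N$, $\mathcal H$ for differential entropy, and $D_{\rm KL}$ for relative entropy. For progressively measurable processes, put
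$$\langle f,g\rangle=\mathbb E\int_0^Te^{-\beta t}f_tg_t\,dt,\qquad \|f\|_p^p=\mathbb E\int_0^Te^{-\beta t}|f_t|^pdt,\qquad \|f\|=\|f\|_2 .$$
Positive constants $c,C,N_0$ may depend on $\beta$, on the coefficient bounds and on the parameters named in a statement. They never depend on $N$, $T$ or the type vector.

Fix $\beta,\gamma>0$ and types $\theta_1,\dots,\theta_N\in\Theta$. A subscript $j$ on a coefficient means evaluation at $\theta_j$. Player $j$ chooses an action density $\pi_{j,t}$ with mean $u^j_t$ and variance $v^j_t$. With $\bar m=\operatorname{av}_jX^j$ and independent Brownian motions $W^j$, the states solve
$$dX^j=(A_jX^j+\bar A_j\bar m+B_ju^j)dt+\sqrt{(\sigma_j+D_ju^j)^2+D_j^2v^j}\,dW^j,\qquad X^j_0=0. \tag{2.1}$$
The cost of player $i$ is
$$J_i=\mathbb E\Big[\int_0^Te^{-\beta t}\Big(\frac{Q_i}2(X^i_t)^2+\frac{R_i}2\big((u^i_t)^2+v^i_t\big)-\gamma\mathcal H(\pi_{i,t})\Big)dt+e^{-\beta T}\frac{H_i}2(X^i_T)^2\Big].$$
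This is the game of [9] with $C=\bar C=\bar Q=\bar H=0$ and $x_0=0$. Set
$$\widehat R=R+D^2H,\qquad K=BH/\widehat R,\qquad \alpha=BK-A .$$

**Assumption 2.1.** The coefficients are continuous on the compact set $\Theta$, with $B\neq0$ and $\bar A,\sigma,Q,R,H>0$. For every type,
$$(\beta-2A)H+\widehat RK^2=Q,\qquad 2\alpha>3D^2K^2 .$$

The equality says that the Riccati solution is constant and equal to $H$. The inequality says that a single player's closed loop is stable in fourth moment. In particular $\alpha_0=\min_\Theta\alpha>0$, and we count $\alpha_0$ among the coefficient bounds.

As in [9], a rule is *admissible* if the closed-loop system has a nonexplosive, pathwise unique strong solution and
$$\mathbb E\int_0^T\big((u^i_t)^2+v^i_t+|\mathcal H(\pi_{i,t})|\big)dt<\infty .$$
A *decentralized profile* $\pi$ consists of admissible rules such that $\pi_{j,t}$ is a Borel function of $(t,X^j_{\cdot\wedge t})$. These functions may depend on $N$, $T$, $\gamma$ and the whole type vector.

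The gain of player $i$ is
$$\varepsilon_i(\pi)=J_i(\pi)-\inf_{\pi_i'}J_i(\pi_i',\pi_{-i}).$$
Here $\pi_i'$ ranges over admissible rules that use all state histories, and the opponents keep their feedback rules. We measure the size of a profile by
$$\mathcal M(\pi)=1+\operatorname{av}_j\big(\|X^j\|_4^4+\|u^j\|_4^4\big).$$

## 3. Mean Field Policy

### 3.1. Control for a Prescribed Mean

Let $m$ be continuous with $\sup_t|m(t)|\le M$. A player who faces $m$ in place of $\bar m$ has the optimal policy [9, Section 3]
$$\pi^m_\theta=\mathcal N\big(u^m_\theta(t,x),\gamma/\widehat R_\theta\big),\qquad u_\theta^m=-K_\theta x-k_\theta(t),\qquad k_\theta=\frac{B_\theta\eta_\theta+D_\theta H_\theta\sigma_\theta}{\widehat R_\theta},$$
where
$$\eta_\theta(t)=H_\theta\int_t^Te^{-(\beta+\alpha_\theta)(s-t)}\big(\bar A_\theta m(s)-D_\theta K_\theta\sigma_\theta\big)ds .$$
The value function $V^\theta$ is quadratic, with $V^\theta_x=H_\theta x+\eta_\theta$. The mean state solves
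$$\dot\mu_\theta=-\alpha_\theta\mu_\theta+\bar A_\theta m-B_\theta k_\theta,\qquad\mu_\theta(0)=0 .$$
The functions $\eta_\theta,k_\theta,\mu_\theta$ are bounded independently of $T$. The consistency map of a type law $F$ is $\mathscr T[m]=\int\mu_\theta\,F(d\theta)$.

In the finite game, define
$$\Delta=\bar m-m,\qquad w^j=B_j\big(u^j-u^m_j(t,X^j)\big),\qquad \mathcal K_i=\gamma\,\mathbb E\int_0^Te^{-\beta t}D_{\rm KL}\big(\pi_{i,t}\,\|\,\pi^m_i(\cdot\mid t,X^i_t)\big)dt .$$
The process $Z^j=X^j-\mu_j$ has drift $-\alpha_jZ^j+\bar A_j\Delta+w^j$.

### 3.2. Verification

Apply Itô's formula to $e^{-\beta t}V^{\theta_i}(t,X^i_t)$. The computation is that of [9, Section 3.2], with the additional drift $\bar A_i\Delta$. For an admissible rule with $\|\Delta\|<\infty$, it gives
$$J_i=V^{\theta_i}(0,0)+\mathcal K_i+\bar A_i\langle H_iX^i+\eta_i,\Delta\rangle. \tag{3.1}$$
Gaussian densities maximize entropy at given variance, and $\varrho-1-\log\varrho\ge(\sqrt\varrho-1)^2$. Hence
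$$\mathcal K_i\ge\frac{\widehat R_i}2\Big(\|w^i/B_i\|^2+\big\|\sqrt{v^i}-(\gamma/\widehat R_i)^{1/2}\big\|^2\Big), \tag{3.2}$$
with equality for Gaussian actions of variance $\gamma/\widehat R_i$.

We also need a stability estimate. Suppose that $dZ=(-\alpha_jZ+y)dt+\varsigma\,dW^j$, $Z_0=0$ and $|\varsigma|\le|D_jK_jZ|+g$. Itô's formula for $e^{-\beta t}|Z|^p$, localization, Young's inequality and Assumption 2.1 give
$$\|Z\|_p\le C(\|y\|_p+\|g\|_p),\qquad p=2,4. \tag{3.3}$$

Let $\xi^i$ be the state driven by $W^i$ under $\pi_i^m$, with $m$ in place of $\bar m$. The diffusion coefficient in (2.1) is the Euclidean norm of $(\sigma_j+D_ju^j,D_j\sqrt{v^j})$. The reverse triangle inequality, (3.2) and (3.3) therefore yield
$$\|\xi^i\|\le C,\qquad\|X^i-\xi^i\|\le C\big(\sqrt{\mathcal K_i}+\|\Delta\|\big). \tag{3.4}$$
Here and in the next lemma the constants depend on $M$. They depend on $\gamma$ only if $D\not\equiv0$.

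**Lemma 3.1.** *There is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $\pi$ be a profile with $\mathcal K_i\le\delta^2$. Suppose that one process $\Delta^0$ satisfies*
$$\|\Delta^0\|\le\delta,\qquad\|\Delta-\Delta^0\|\le\delta\big(\delta+\sqrt{\mathcal K_i}\big)$$
*for every admissible rule of player $i$ against $\pi_{-i}$. Then $\varepsilon_i(\pi)\le C\delta^2$.*

*Proof.* The number $J^0=V^{\theta_i}(0,0)+\bar A_i\langle H_i\xi^i+\eta_i,\Delta^0\rangle$ does not depend on the rule. By (3.1) and (3.4),
$$|J_i-J^0-\mathcal K_i|\le C\|\Delta-\Delta^0\|+C\big(\sqrt{\mathcal K_i}+\|\Delta\|\big)\|\Delta\|\le C\big(\delta^2+\delta\sqrt{\mathcal K_i}+\delta\mathcal K_i\big).$$
For small $\delta_0$, the right side is at most $C\delta^2+\mathcal K_i$. Thus every rule costs at least $J^0-C\delta^2$, and $\pi_i$ costs at most $J^0+C\delta^2$. ∎

### 3.3. Consistency

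Let $D=0$. Then $m=0$ is a fixed point, with $\eta=k=\mu=0$. On processes adapted to the Brownian filtration $(\mathcal F_t)$, define
$$G_\theta f(t)=\int_0^te^{-\alpha_\theta(t-s)}f_s\,ds,\qquad G^*_\theta f(t)=\mathbb E\Big[\int_t^Te^{-(\beta+\alpha_\theta)(s-t)}f_s\,ds\,\Big|\,\mathcal F_t\Big].$$
These operators are adjoint for $\langle\cdot,\cdot\rangle$. By Young's convolution inequality, they are bounded in $\|\cdot\|_2$ and $\|\cdot\|_4$ uniformly in $T$. Put $b_\theta=B_\theta K_\theta>0$ and
$$\mathcal L_\theta=\bar A_\theta G_\theta(I-b_\theta G_\theta^*),\qquad\chi_\theta=\frac{\bar A_\theta}{2|B_\theta|}\sqrt{R_\theta/Q_\theta}.$$
For a deterministic input $m$, Section 3.1 gives $\mu_\theta=\mathcal L_\theta m$.

**Lemma 3.2.** *If $D=0$, then $\|\mathcal L_\theta f\|\le\chi_\theta\|f\|$ for every adapted $f$. Hence $\mathscr T$ is a contraction in $\|\cdot\|$, uniformly in $T$, whenever $\int\chi_\theta F(d\theta)<1$.*

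*Proof.* Drop the type. Let $w=-bG^*f$, $y=f+w$ and $x=Gy$, so that $\mathcal Lf=\bar Ax$. Integrating the derivative of $e^{-\beta t}x^2$ gives $2\langle x,y\rangle\ge(2\alpha+\beta)\|x\|^2$. Also $\langle w,y\rangle=-b\langle f,x\rangle$.

For $\upsilon=w-bx$ it follows that
$$-\tfrac14\|f\|^2\le\langle\upsilon,\upsilon+f\rangle=-2b\langle x,y\rangle+b^2\|x\|^2\le-b(2\alpha+\beta-b)\|x\|^2 .$$
By Assumption 2.1, $b(2\alpha+\beta-b)=B^2Q/R$. ∎

## 4. Finite-Population Performance

Throughout this section $D=0$ and $m=0$, so
$$dX^j=(-\alpha_jX^j+\bar A_j\bar m+w^j)dt+\sigma_jdW^j. \tag{4.1}$$
The mean field profile has $w^j=0$. Let $\lambda_N>-\min_j\alpha_j$ be the unique root of
$$\operatorname{av}_j\frac{\bar A_j}{\lambda_N+\alpha_j}=1 .$$
When $\lambda_N>\beta/2$, set
$$t_N=\frac{\log N}{2\lambda_N},\qquad \mathcal R=\frac{e^{(2\lambda_N-\beta)(T\wedge t_N)}}N=\min\Big\{\frac{e^{(2\lambda_N-\beta)T}}N,\;N^{-\beta/(2\lambda_N)}\Big\}.$$

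**Theorem 4.1.** *Let Assumption 2.1 hold with $D=0$, and fix $\kappa>0$. There are constants $c,C,N_0$, independent of $\gamma$, such that the following holds for $N\ge N_0$, $T\ge1$ and every type vector with*
$$\operatorname{av}_j\chi_j\le1-\kappa,\qquad\lambda_N\ge\beta/2+\kappa. \tag{4.2}$$

*(a) Every decentralized profile satisfies*
$$\operatorname{av}_i\varepsilon_i(\pi)\ge c\,\mathcal R-\mathcal M(\pi)/N .$$

*(b) Some Gaussian own-state Markov profile satisfies $\mathcal M(\pi)\le C$ and $\max_i\varepsilon_i(\pi)\le C\mathcal R$. It agrees with the mean field profile until time $t_N$.*

Since $N\mathcal R\ge e^{2\kappa(T\wedge t_N)}$, the two bounds match for profiles with bounded $\mathcal M$ once $N$ and $T$ are large. The corollary treats sampled types and lets the moment bound grow with $N$.

**Corollary 4.2.** *Let Assumption 2.1 hold with $D=0$. Let the types be independent with law $F$, where $\int\chi_\theta F(d\theta)<1$ and*
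$$\int\frac{\bar A_\theta}{\lambda+\alpha_\theta}F(d\theta)=1\quad\text{for some }\lambda>\beta/2 .$$
*There are $c,C$, depending on $F$, with the following property. If $C\le\mathsf M_N=o(N^{1-\beta/(2\lambda)})$, then almost surely, for all large $N$,*
$$cN^{-\beta/(2\lambda)}\le\sup_{T\ge1}\ \inf_{\pi:\ \mathcal M(\pi)\le\mathsf M_N}\ \max_i\varepsilon_i(\pi)\le CN^{-\beta/(2\lambda)},$$
*where the infimum is over decentralized profiles.*

We first prove (b). For (a) we introduce the energy
$$\mathcal I=\|\bar m\|^2+\operatorname{av}_j\|w^j\|^2 .$$
Section 4.2 shows that small gains force small energy. Section 4.3 shows that decentralization forces $\mathcal I\ge c\mathcal R$. Until the end of the proof of the theorem, we assume its hypotheses and write $\lambda=\lambda_N$. Note that $\lambda\le\max_\Theta\bar A$.

### 4.1. The Unstable Mode and a Switching Profile

**Lemma 4.3.** *The empirical mean satisfies*
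$$\bar m_t=\operatorname{av}_j\int_0^th_j(t-s)\,(w^j_sds+\sigma_jdW^j_s), \tag{4.3}$$
*where $ce^{\lambda t}\le h_j(t)\le Ce^{\lambda t}$. Moreover, $h_j(t)=\ell_je^{\lambda t}+\tilde h_j(t)$ with*
$$|\ell_j|\le C,\qquad|\tilde h_j(t)|+|\tilde h_j'(t)|\le C(1+t)e^{-\alpha_0t}.$$

*Proof.* Write $\bar x=\operatorname{av}_jx_j$. The drift matrix of (4.1) is given by $(\mathcal Ax)_j=-\alpha_jx_j+\bar A_j\bar x$. It is self-adjoint for the inner product $(x,y)_*=\operatorname{av}_jx_jy_j/\bar A_j$. With $\mathbf a=(\bar A_j)_j$ we have $\bar x=(\mathbf a,x)_*$. Variation of constants thus gives (4.3) with $h_j(t)=(e^{t\mathcal A}\mathbf a)_j/\bar A_j$.

The vector $\psi_j=\bar A_j/(\lambda+\alpha_j)$ satisfies $\mathcal A\psi=\lambda\psi$ and $c\le\psi_j\le C$. The matrix $e^{t\mathcal A}$ has nonnegative entries. Comparing $\mathbf a$ with multiples of $\psi$ proves the bounds on $h_j$.

On the hyperplane $\bar x=0$ we have $(\mathcal Ax,x)_*\le-\alpha_0(x,x)_*$. By the min-max principle, all eigenvalues other than the simple eigenvalue $\lambda$ are at most $-\alpha_0$. Therefore
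$$x(t)=e^{t\mathcal A}\mathbf a-e^{\lambda t}\psi/(\psi,\psi)_*$$
satisfies $|\bar x(t)|\le Ce^{-\alpha_0t}$. Its coordinates solve $\dot x_j=-\alpha_jx_j+\bar A_j\bar x$ with $|x_j(0)|\le C$. This gives the bounds on $\tilde h_j=x_j/\bar A_j$. ∎

*Proof of Theorem 4.1(b).* Let each player use Gaussian actions with variance $\gamma/R_j$ and
$$w^j_t=-(\lambda+1)\mathbf 1_{\{t>t_N\}}X^j_t .$$
After $t_N$, the drift matrix is shifted by a multiple of the identity. The kernel $h_j(t-s)$ is therefore replaced by a kernel with
$$0\le h_j(t,s)\le Ce^{\lambda(t\wedge t_N-s\wedge t_N)}e^{-(t\vee t_N-s\vee t_N)}\le C\sqrt N .$$

Let $\Delta^0$ be the empirical mean under this profile. Then
$$\mathbb E(\Delta^0_t)^2\le Ce^{2\lambda(t\wedge t_N)}/N\le C,\qquad\|\Delta^0\|^2\le C\mathcal R .$$
By (4.1), each $X^j_t$ is centered Gaussian with bounded variance. Hence $\mathcal M\le C$ and $\mathcal K_i\le Ce^{-\beta t_N}\mathbf 1_{\{T>t_N\}}\le C\mathcal R$.

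For an arbitrary rule of player $i$, put $w'=w^i+(\lambda+1)\mathbf 1_{\{t>t_N\}}X^i$. Then $\Delta_t-\Delta^0_t=N^{-1}\int_0^th_i(t,s)w'_sds$. Integration from $0$ to $t$ has operator norm at most $2/\beta$ in $\|\cdot\|$, and $\|\mathbf 1_{\{t>t_N\}}\xi^i\|^2\le C\mathcal R$. Using (3.2) and (3.4), we obtain
$$\|\Delta-\Delta^0\|\le CN^{-1/2}\|w'\|\le CN^{-1/2}\big(\sqrt{\mathcal K_i}+\|\Delta\|+\sqrt{\mathcal R}\big).$$
Insert $\|\Delta\|\le\|\Delta^0\|+\|\Delta-\Delta^0\|$ and absorb the last term for large $N$. Since $N^{-1}\le\mathcal R$, Lemma 3.1 applies with $\delta=C\sqrt{\mathcal R}$. ∎

### 4.2. From the Gain to the Energy

The opponents' rules need not be continuous, so we cannot differentiate their reaction to a deviation. We express the reaction as a change of measure.

**Proposition 4.4.** *Every decentralized profile satisfies $\mathcal I\le C\big(\operatorname{av}_i\varepsilon_i+\mathcal M/N\big)$.*

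*Proof.* Assume $\mathcal M<\infty$. Define
$$f^i=-w^i-b_i\bar A_iG_i^*\bar m,\qquad\mathcal M_i=1+\|X^i\|_4^4+\|w^i\|_4^4+\|\bar m\|_4^4 .$$
Then $\|f^i\|_4^4\le C\mathcal M_i$ and $\operatorname{av}_i\mathcal M_i\le C\mathcal M$. We claim that
$$\|f^i\|^2\le C(\varepsilon_i+\mathcal M_i/N). \tag{4.4}$$

The claim implies the proposition. Indeed, (4.1) gives $X^j=\xi^j+\mathcal L_j\bar m-G_jf^j$, where the $\xi^j$ are independent and centered. Averaging and using Lemma 3.2, we get
$$\|\bar m\|\le CN^{-1/2}+(1-\kappa)\|\bar m\|+C\operatorname{av}_j\|f^j\| .$$
Moreover, $\|w^j\|\le\|f^j\|+C\|\bar m\|$.

*The perturbation.* The processes $X$ and $W$ generate the same completed filtration. We may thus regard $f^i$ as a nonanticipative functional of $X$. Let $f=(f^i\wedge n)\vee(-n)$ and
$$\tau=\inf\Big\{t\le T:|G_if(t)|^2+\int_0^t|G_if|^2ds\ge N\Big\},\qquad g^0=f\mathbf 1_{[0,\tau]},$$
with $\inf\emptyset=\infty$.

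On $\{\tau\le T\}$ we have $N\le C\int_0^\tau f^2ds$. Hence $\mathbb Ee^{-\beta\tau}\le C\|f\|^2/N$, and Cauchy–Schwarz gives
$$\|f\|^2-\|g^0\|^2\le C\sqrt{\mathcal M_i/N}\,\|f\|. \tag{4.5}$$

For $\epsilon>0$, let $g_t=g^0_{t-\epsilon}\mathbf 1_{\{t\ge\epsilon\}}$ and $\phi=G_ig$. The delay does not increase the norms $\|\cdot\|_p$. After $\tau+\epsilon$, the process $\phi$ decays exponentially from a value of size at most $\sqrt N$. Thus $\int_0^T\phi^2dt\le CN$ on every path. The vector $\vartheta^j=\bar A_j\phi/(N\sigma_j)$, $1\le j\le N$, satisfies
$$|\vartheta|^2\le C\phi^2/N,\qquad\int_0^T|\vartheta|^2dt\le C. \tag{4.6}$$

*The deviation.* Let $e_i$ be the $i$th coordinate vector. On observing a path $X'$, player $i$ computes the path $X$ that solves $X=X'-\phi(X)e_i$. Because of the delay, this can be done successively on intervals of length $\epsilon$. The player then uses the Gaussian action with variance $\gamma/R_i$ and mean
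$$-K_iX'^i+\big(w^i(X)+g(X)\big)/B_i .$$

The opponents observe the same own paths in $X$ and $X'$. Hence $X'$ solves the deviating system with noise $W'$ if and only if $X$ solves the original system with noise $W=W'+\int_0^\cdot\vartheta(X)ds$.

Let $\Phi$ be the solution map of the original system. For any solution $X'$, (4.6) and Girsanov's theorem make $W$ a Brownian motion under an equivalent measure. Hence $X=\Phi(W)$. The delayed equation $W=W'+\int_0^\cdot\vartheta(\Phi(W))ds$ determines $W$ from $W'$, nonanticipatively and step by step. This proves pathwise uniqueness, and the same recursion constructs a strong solution.

That solution has the law of $X+\phi e_i$ under $L_T\cdot\mathbb P$, where $L$ is the stochastic exponential of $\int\vartheta\cdot dW$. Since $L_T\in L^2$ and $\mathcal M<\infty$, the deviation is admissible and its states are square integrable.

*The likelihood ratio.* Let $\rho$ be the first time that $L$ reaches $2$. Then
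$$\mathbb P(\rho\le t)\le\mathbb E(L_{t\wedge\rho}-1)^2\le4\,\mathbb E\int_0^t|\vartheta|^2ds .$$
The process $L^2\exp(-\int|\vartheta|^2)$ is a supermartingale. By (4.6), it follows that $\mathbb E[L_t^2;\rho\le t]\le C\,\mathbb P(\rho\le t)$. Therefore
$$\mathbb E(L_t-1)^2\le\frac CN\,\mathbb E\int_0^t\phi^2ds .$$
Integration against $e^{-\beta t}$ yields
$$\|L-1\|\le CN^{-1/2}\|f\|. \tag{4.7}$$

*The costs.* Put $r=R_i/B_i^2$ and
$$\Psi^g=\frac r2(w^i+g)^2+\bar A_iH_i(X^i+\phi)(\bar m+\phi/N).$$
Let $\Psi^0$ be the same expression with $g=\phi=0$. By (3.1) and (3.2), the deviation costs $V^{\theta_i}(0,0)+\langle L,\Psi^g\rangle$. The original rule costs at least $V^{\theta_i}(0,0)+\langle1,\Psi^0\rangle$.

We have $\|\Psi^g\|\le C\sqrt{\mathcal M_i}$. Since $H_i=rb_i$, we also have
$$\langle1,\Psi^0-\Psi^g\rangle=r\langle f^i,g\rangle-\frac r2\|g\|^2-\frac{\bar A_iH_i}N\langle X^i+\phi,\phi\rangle .$$
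Together with (4.7), this gives
$$\varepsilon_i\ge r\langle f^i,g\rangle-\frac r2\|g\|^2-C\sqrt{\mathcal M_i/N}\,\|f\| .$$
Let $\epsilon\downarrow0$, so that $\|g-g^0\|\to0$. Using $\langle f^i,g^0\rangle\ge\|g^0\|^2$ and (4.5), we obtain
$$\varepsilon_i\ge\frac r2\|f\|^2-C\sqrt{\mathcal M_i/N}\,\|f\| .$$
Young's inequality and the limit $n\to\infty$ prove (4.4). ∎

### 4.3. The Energy of Decentralized Stabilization

While the empirical mean stays near a deterministic path, the players' paths are nearly independent. An average of decentralized controls is then nearly deterministic, so it cannot react to fluctuations of the mean. The next lemma quantifies this on an arbitrary event.

**Lemma 4.5.** *Fix a decentralized profile, a time $t\le T$ and a bounded deterministic path $z$. Let $\nu$ be $\mathbb P$ conditioned on an event of probability $p>0$. If each $Y_j$ is a square integrable function of $X^j_{\cdot\wedge t}$, then*
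$$\mathbb E_\nu\big|\operatorname{av}_j(Y_j-\mathbb E_\nu Y_j)\big|\le C\big(\operatorname{av}_j\mathbb E_\nu Y_j^2\big)^{1/2}\Big(\frac{1+\log(1/p)}N+\mathbb E_\nu\int_0^t|\bar m-z|^2ds\Big)^{1/2}.$$

*Proof.* We use the following form of Girsanov's theorem [8, Chapter 7]. Suppose that $dX=\mathsf b_s(X)ds+dW$, with $\mathsf b$ nonanticipative and $\int_0^t|\mathsf b_s(X)|^2ds<\infty$ almost surely. Then the law of $X$ is absolutely continuous with respect to Wiener measure. Along $X$, its density is $\exp(\int\mathsf b\cdot dX-\frac12\int|\mathsf b|^2ds)$.

The drift $-\alpha_jX^j+\bar A_jz+w^j$ depends only on the path $X^j$. Multiply the law of $\sigma_jW^j$ on $[0,t]$ by the Girsanov exponential of this drift, taken to be zero where the drift is not square integrable. By localization and Fatou's lemma, the resulting measure $\mathbb Q_j$ has mass at most one.

Put $\vartheta^j=\bar A_j(\bar m-z)/\sigma_j$. Dividing the exponentials shows that the law of $X_{\cdot\wedge t}$ under $\mathbb P$ has density
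$$\exp\Big(\int_0^t\vartheta\cdot dW+\frac12\int_0^t|\vartheta|^2ds\Big)$$
with respect to $\bigotimes_j\mathbb Q_j$. Since $d\nu/d\mathbb P\le1/p$, Jensen's inequality gives
$$\mathbb E_\nu\Big[\int_0^t\vartheta\cdot dW-\frac12\int_0^t|\vartheta|^2ds\Big]\le\log(1/p).$$

Let $\nu_t$ be the law of $X_{\cdot\wedge t}$ under $\nu$, with marginals $\nu_t^j$. Relative entropy with respect to a subprobability measure is nonnegative. The chain rule therefore gives
$$D_{\rm KL}\Big(\nu_t\,\Big\|\bigotimes_j\nu^j_t\Big)\le D_{\rm KL}\Big(\nu_t\,\Big\|\bigotimes_j\mathbb Q_j\Big)\le2\log(1/p)+CN\,\mathbb E_\nu\int_0^t|\bar m-z|^2ds. \tag{4.8}$$

Let $\mathsf H$ be one plus the left side of (4.8). Let $\mathsf v=\sum_j\mathbb E_\nu Y_j^2$, which we may assume is positive. Truncate at level $l=\sqrt{\mathsf v/\mathsf H}$:
$$Y_j'=Y_j\mathbf 1_{\{|Y_j|\le l\}},\qquad U=\frac1{2l}\sum_j(Y'_j-\mathbb E_\nu Y_j').$$
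Each summand of $U$ is bounded by one. Since $e^x\le1+x+x^2$ for $|x|\le1$, the expectation of $e^{|U|}$ under $\bigotimes_j\nu^j_t$ is at most $2e^{\mathsf H/4}$. The Donsker–Varadhan entropy inequality gives
$$\mathbb E_\nu|U|\le(\mathsf H-1)+\log2+\mathsf H/4\le2\mathsf H .$$
Finally, $\sum_j\mathbb E_\nu|Y_j-Y_j'|\le\mathsf v/l$. Thus
$$\mathbb E_\nu\Big|\sum_j(Y_j-\mathbb E_\nu Y_j)\Big|\le4l\mathsf H+2\mathsf v/l=6\sqrt{\mathsf v\mathsf H}.$$
Divide by $N$ and use (4.8). ∎

The next result uses neither fourth moments nor any equilibrium property.

**Proposition 4.6.** *Every decentralized profile satisfies $\mathcal I\ge c\mathcal R$.*

*Proof.* Suppose that $\mathcal I\le\epsilon^2\mathcal R$ with $0<\epsilon\le1$. We show that $\epsilon\ge c$. All constants below are independent of $\epsilon$.

For large $N$ we have $T\wedge t_N\ge1$. Choose $S\in[T\wedge t_N-\frac12,\,T\wedge t_N]$ with $e^{-\beta S}\mathbb E\bar m_S^2\le2\mathcal I$. Put
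$$\delta=e^{\lambda S}/\sqrt N\le1,\qquad\omega_s^2=\operatorname{av}_j\mathbb E(w^j_s)^2 .$$
Since $\mathcal R\le Ce^{-\beta S}\delta^2$,
$$\mathbb E\bar m_S^2+\int_0^Se^{\beta(S-s)}\big(\mathbb E\bar m_s^2+\omega_s^2\big)ds\le C\epsilon^2\delta^2. \tag{4.9}$$

*Backward representation.* We integrate the unstable mode backward from $S$. For $t\le S$, Lemma 4.3 gives
$$\bar m_t=e^{-\lambda(S-t)}\bar m_S+\operatorname{av}_j\int_0^Sq_j(t,s)w^j_s\,ds+\Gamma_t, \tag{4.10}$$
where
$$q_j(t,s)=\mathbf 1_{\{s\le t\}}\tilde h_j(t-s)-\mathbf 1_{\{s>t\}}\ell_je^{-\lambda(s-t)}-e^{-\lambda(S-t)}\tilde h_j(S-s)$$
and $\Gamma_t=\operatorname{av}_j\sigma_j\int_0^Sq_j(t,s)dW^j_s$.

Under $\mathbb P$, the variable $\Gamma_t$ is centered Gaussian. We have $\int_0^Sq_j(t,s)^2ds\le C$, and $q_j(0,s)=-e^{-\lambda S}h_j(S-s)$ for $s>0$. Hence
$$\mathbb E\Gamma_t^2\le C/N,\qquad\mathbb E\Gamma_0^2\ge c/N. \tag{4.11}$$

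*Induction.* Let $a_n=\min\{n\beta/4,\lambda\}$. We construct events $\Omega_n$ with $\mathbb P(\Omega_n)\ge2^{-n}$ and bounded deterministic paths $z^n$ such that
$$\mathbb E\Big[\int_0^t|\bar m-z^n|^2ds\,\Big|\,\Omega_n\Big]\le C_n\delta^2e^{-2a_n(S-t)},\qquad t\le S. \tag{4.12}$$
Here $C_n$ denotes constants that also depend on $n$. By (4.9), for $n=0$ we may take the whole space and $z^0=0$.

Assume (4.12) for $n$. Let $\nu=\mathbb P(\cdot\mid\Omega_n)$ and $\tilde w^j_s=w^j_s-\mathbb E_\nu w^j_s$. Define
$$\Xi_s=\big|\operatorname{av}_j\ell_j\tilde w^j_s\big|+\int_0^\infty\big|\operatorname{av}_j\tilde h_j'(r)\tilde w_s^j\big|\,dr .$$
Apply Lemma 4.5 at time $s$, with $Y_j=\ell_jw_s^j$ and with $Y_j=\tilde h'_j(r)w_s^j$. Since $N^{-1}=\delta^2e^{-2\lambda S}$, we obtain
$$\mathbb E_\nu\Xi_s\le C_n\,\omega_s\,\delta e^{-a_n(S-s)}\quad\text{for almost every }s .$$

Write $a=a_{n+1}$ and
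$$\Lambda=|\bar m_S|+2\int_0^Se^{a(S-s)}\Xi_s\,ds .$$
As $a-a_n\le\beta/4$, Cauchy–Schwarz and (4.9) give
$$\mathbb E_\nu\Lambda\le C_n\epsilon\delta+C_n\delta\int_0^Se^{\beta(S-s)/4}\omega_s\,ds\le C_n(\epsilon\delta+\epsilon\delta^2)\le C_n'\epsilon\delta .$$
The last inequality uses $\delta\le1$, that is, $S\le t_N$. Set $\Omega_{n+1}=\Omega_n\cap\{\Lambda\le2C_n'\epsilon\delta\}$. By Markov's inequality, $\mathbb P(\Omega_{n+1})\ge2^{-n-1}$.

Since $\tilde h_j(r)=-\int_r^\infty\tilde h_j'$, we have $|\operatorname{av}_j\tilde h_j(r)\tilde w^j_s|\le\Xi_s$ for all $r\ge0$. As $0\le a\le\lambda$, the formula for $q_j$ gives
$$\big|\operatorname{av}_jq_j(t,s)\tilde w^j_s\big|\le2e^{a(t-s)}\Xi_s .$$
Let $z_t^{n+1}=\operatorname{av}_j\int_0^Sq_j(t,s)\mathbb E_\nu w^j_s\,ds$. By (4.10),
$$|\bar m_t-z^{n+1}_t-\Gamma_t|\le e^{-a(S-t)}\Lambda\le2C_n'\epsilon\delta e^{-a(S-t)}\quad\text{on }\Omega_{n+1}. \tag{4.13}$$
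By (4.11), we also have
$$\mathbb E[\Gamma_t^2\mid\Omega_{n+1}]\le C_n/N\le C_n\delta^2e^{-2a(S-t)} .$$
Integrating in time and using $a\ge\beta/4$ proves (4.12) for $n+1$.

*Conclusion.* Take $n+1=\lceil4\lambda/\beta\rceil$, which is bounded by a constant. Then $a=\lambda$. Since $\bar m_0=0$, (4.13) at $t=0$ gives
$$|\Gamma_0+z_0^{n+1}|\le C\epsilon/\sqrt N\quad\text{on }\Omega_{n+1}.$$
By (4.11), the density of $\Gamma_0$ is at most $C\sqrt N$. Hence $2^{-n-1}\le C\epsilon$, as required. ∎

*Proof of Theorem 4.1(a).* Combine Propositions 4.4 and 4.6. ∎

*Proof of Corollary 4.2.* Here $\lambda$ is the root associated with $F$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely
$$\operatorname{av}_j\chi_j\to\int\chi_\theta F(d\theta),\qquad\operatorname{av}_j\frac{\bar A_j}{\lambda+\alpha_j}=1+O(N^{-1/3}).$$
Near $\lambda$, the derivative of $s\mapsto\operatorname{av}_j\bar A_j/(s+\alpha_j)$ is bounded away from zero. Thus $\lambda_N-\lambda=O(N^{-1/3})$.

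Condition (4.2) therefore holds eventually, with $\kappa$ depending only on $F$. Also $N^{-\beta/(2\lambda_N)}/N^{-\beta/(2\lambda)}\to1$. Apply Theorem 4.1(a) with $T\ge t_N$, and Theorem 4.1(b) with every $T\ge1$. ∎

*Remark 4.7.* The threshold $\beta/2$ cannot be lowered. Suppose that $\lambda_N\le\beta/2-\kappa$, and let $\lambda'=\max\{\lambda_N,\beta/4\}$. Self-adjointness and the coordinate equations in the proof of Lemma 4.3 give $|h_j(t)|\le Ce^{\lambda't}$. Let $\Delta^0$ be the empirical mean under the mean field profile. Then (4.3) yields $\|\Delta^0\|^2\le C/N$ and $\|\Delta-\Delta^0\|\le C\|w^i\|/N$. By Lemma 3.1, that profile has gain at most $C/N$ for large $N$, uniformly in $T$.

## 5. Dependence on the Action Loading

If $D_j\ne0$, player $j$ can nearly cancel its noise by choosing the mean action $-\sigma_j/D_j$ and a small variance. The entropy cost grows only logarithmically as the variance tends to zero. A very short period of such play reveals the empirical mean at almost no cost.

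**Theorem 5.1.** *Let Assumption 2.1 hold, and fix $M,\gamma>0$. There are $C,N_0$ with the following property. Let $N\ge N_0$ and $T\ge1$, and suppose that $D_j\neq0$ for all $j$. Let $m$ be a fixed point for the empirical type law, with $\sup_t|m(t)|\le M$. Then some decentralized profile with Gaussian actions satisfies*
$$\mathcal M(\pi)\le C,\qquad\max_i\varepsilon_i(\pi)\le C/N .$$
*No condition is imposed on $\lambda_N$, and the constants do not depend on a lower bound for $|D_j|$.*

*Proof. The profile.* A constant $h_0\le1$ will be fixed below. Divide $[0,T]$ into periods of equal length $h\in[h_0/2,h_0]$, and put
$$\tau=hN^{-2}\min\{1,\min_jD_j^4\}.$$
Period $n$ begins with the window $I_n=[nh,nh+\tau)$. Let $I$ be the union of the windows.

On $I$, player $j$ uses the density $\mathcal N(-\sigma_j/D_j,\tau/N)$. At the end of $I_n$ it computes, from its own path,
$$\widehat\Delta_n^j=\frac1{\bar A_j\tau}\Big[X^j_{nh+\tau}-X^j_{nh}-\int_{I_n}\Big(A_jX^j+\bar A_jm-\frac{B_j\sigma_j}{D_j}\Big)ds\Big]=\frac1\tau\int_{I_n}\Delta\,ds+\zeta^j_n .$$
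The error $\zeta_n^j$ is a fixed multiple of the increment of $W^j$ on $I_n$. Its variance is $D_j^2/(\bar A_j^2N)$.

For the rest of the period, the player uses Gaussian actions with variance $\gamma/\widehat R_j$ and $w^j=-\bar A_j\widehat\Delta^j_n$. On each of these finitely many intervals the coefficients are Lipschitz in the current state and have linear growth. The profile is thus admissible.

*Sampling estimates.* For an Itô process $Y$, let $[Y]_p$ be the sum of the $\|\cdot\|_p$ norms of $Y$, its drift and its diffusion vector. Define $\mathsf SY$ to be zero on $I_n$ and $\tau^{-1}\int_{I_n}Yds$ on the rest of period $n$. For $p=2,4$,
$$\|\mathbf 1_IY\|_p\le CN^{-1/2}[Y]_p,\qquad\|Y-\mathsf SY\|_p\le C(\sqrt h+N^{-1/2})[Y]_p, \tag{5.1}$$
with $C$ independent of $h$.

To see this, let $o_n$ be the oscillation of $Y$ on period $n$. By the Hölder and Burkholder–Davis–Gundy inequalities,
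$$\mathbb Eo_n^p\le Ch^{p/2-1}\,\mathbb E\int_{nh}^{(n+1)h}\big(|\text{drift}|^p+|\text{diffusion}|^p\big)ds .$$
Outside the window, $|Y-\mathsf SY|\le o_n$. Inside it,
$$|Y|^p\le C\Big(h^{-1}\int_{nh}^{(n+1)h}|Y|^pds+o_n^p\Big).$$
Integrate, sum over the periods with the discount factor, and use $(\tau/h)^{1/p}\le N^{-1/2}$. This proves (5.1).

*Stability.* For a player who follows the rule, $Z^j=X^j-\mu_j$ satisfies $Z^j_0=0$ and
$$\begin{aligned}dZ^j&=(-\alpha_jZ^j+y^j)dt+\varsigma^jdW^j,\\ y^j&=\bar A_j(\Delta-\mathsf S\Delta)+\mathbf 1_IB_jK_jZ^j+f^j,\\ |\varsigma^j|&\le|D_jK_jZ^j|+C|\mathsf S\Delta|+g^j.\end{aligned} \tag{5.2}$$
Here $f^j=B_j(K_j\mu_j+k_j-\sigma_j/D_j)$ on $I_n$, and $f^j=-\bar A_j\zeta^j_n$ on the rest of the period. In particular, $f^j$ does not depend on the states. By the choice of $\tau$,
$$\|f^j\|_p\le CN^{-1/2},\qquad\|g^j\|_p\le C .$$
The difference of two solutions driven by the same noise satisfies (5.2) with $f^j=g^j=0$.

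Suppose now that (5.2) holds for $j$ in a set $\mathcal J$, with
$$\Delta=N^{-1}\sum_{j\in\mathcal J}Z^j+Y,\qquad[Y]_p<\infty .$$
Let $\mathsf z,\mathsf y,\mathsf f,\mathsf g$ be the maxima over $\mathcal J$ of $[Z^j]_p,\|y^j\|_p,\|f^j\|_p,\|g^j\|_p$, respectively. They are finite by linear growth. With constants independent of $h$,
$$\begin{aligned}\mathsf z&\le C(\mathsf y+[\Delta]_p+\mathsf g),\\ \mathsf y&\le C(\sqrt h+N^{-1/2})[\Delta]_p+CN^{-1/2}\mathsf z+\mathsf f,\\ [\Delta]_p&\le C(\mathsf y+N^{-1/2}\mathsf z)+[Y]_p .\end{aligned}$$
The first two lines follow from (3.3) and (5.1).

For the third, apply variation of constants to $N^{-1}\sum_{\mathcal J}Z^j$ and $N^{-1}\sum_{\mathcal J}\alpha_jZ^j$. The terms $y^j$ contribute at most $C\mathsf y$. Since the noises are independent, the stochastic terms at time $t$ have $p$th moment at most
$$C\,\mathbb E\Big(N^{-2}\sum_{j\in\mathcal J}\int_0^te^{-2\alpha_0(t-s)}|\varsigma_s^j|^2ds\Big)^{p/2}.$$
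By Jensen's inequality, their norm is at most $CN^{-1/2}\mathsf z$. The diffusion vector of $N^{-1}\sum_{\mathcal J}Z^j$ obeys the same bound.

Choose $h_0$ small and then $N_0$ large. The three inequalities give
$$\mathsf y+[\Delta]_p\le C\big(\mathsf f+N^{-1/2}\mathsf g+[Y]_p\big). \tag{5.3}$$

*The gain.* Since $m$ is a fixed point, $\Delta=\operatorname{av}_jZ^j$. We apply (5.3) three times.

First, let all players follow the rule, so that $Y=0$. Then $\mathsf z\le C$, and $w^j=y^j-\bar A_j\Delta$ satisfies $\|w^j\|_p\le CN^{-1/2}$ for $p=2,4$. Thus $\mathcal M\le C$. Including the entropy cost of the windows, and using $\tau\le N^{-2}$,
$$\mathcal K_i\le\frac CN+C\frac\tau h\Big(1+\log\frac N\tau\Big)\le\frac CN .$$

Second, run the opponents' equations with $X^i$ replaced by $\mu_i$. Let $\Delta^0$ be the resulting value of $\Delta$. Taking $\mathcal J=\{j\ne i\}$ and $Y=0$ gives $\|\Delta^0\|\le CN^{-1/2}$.

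Third, let player $i$ use any admissible rule, and subtract the system that defines $\Delta^0$. Now $\mathsf f=\mathsf g=0$ and $Y=Z^i/N$. By (3.2) and (3.4),
$$\|\Delta-\Delta^0\|\le\frac CN[Z^i]_2\le\frac CN\big(1+\sqrt{\mathcal K_i}+\|\Delta\|\big).$$
After absorbing $\|\Delta-\Delta^0\|$ from the right side, Lemma 3.1 applies with $\delta=CN^{-1/2}$. ∎

## 6. An Explicit Illustration

Take one type, $0<\beta<1$, $|D|\le\frac12$, and
$$A=\beta/2,\qquad\bar A=3/2,\qquad B=\sigma=Q=H=1,\qquad R=1-D^2 .$$
Then $\widehat R=K=1$ and $\alpha=1-\beta/2$, so Assumption 2.1 holds. The growth rate is $\lambda_N=(1+\beta)/2$ for every $D$.

Put $y=-m-\eta$, as in the proof of [9, Proposition 3.1]. The fixed point equation becomes
$$\dot m=\tfrac{\beta+3}2m+y-D,\qquad\dot y=m+\tfrac\beta2y,\qquad m(0)=0,\qquad m(T)+y(T)=0 .$$
The general solution $(m,y)$ is a constant vector plus
$$c_1e^{(2+\beta/2)(t-T)}(2,1)+c_2e^{-(1-\beta)t/2}(1,-2).$$
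The boundary conditions form a linear system for $(c_1,c_2)$ with bounded entries. Its determinant has absolute value at least $3$. The fixed point is therefore unique and bounded uniformly in $T$ and $D$.

If $D=0$, then $\chi=3/4$, so the consistency map contracts by this factor on every horizon. Fix a sufficiently large bound on $\mathcal M$. By Theorem 4.1, for large $N$ and $T$ the least Nash error of a decentralized profile within that bound has order
$$\min\big\{e^T/N,\;N^{-\beta/(1+\beta)}\big\}.$$
In particular, the constant in [9, Theorem 4.1] must grow at least like $e^T$ in this game. As $\beta$ varies, the optimal horizon-uniform exponent takes every value in $(0,\frac12)$.

If $0<|D|\le\frac12$, Theorem 5.1 gives error at most $C/N$ for large $N$ at fixed $\gamma$, with bounded $\mathcal M$. The constants are independent of $T\ge1$ and of $D$. The optimal horizon-uniform rate is thus discontinuous at $D=0$.

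## 7. Conclusions

Contraction of the consistency map on every horizon does not make the $O(1/N)$ Nash bound uniform in the horizon. Under Assumption 2.1 and (4.2), with additive noise, the best uniform rate for decentralized profiles with bounded discounted fourth moments is $N^{-\beta/(2\lambda_N)}$. At bounded fixed points, a nonzero action loading in the diffusion restores the bound $O(1/N)$.

Three questions remain open: whether the moment term in Theorem 4.1(a) can be removed, what happens in the critical case $\lambda_N=\beta/2$, and whether the rate in Theorem 5.1 is optimal.
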